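\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Sop}{\mathcal{S}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Energy Analysis of the WaveHoltz Iteration]{A Short Energy Analysis of
the WaveHoltz Iteration with Dissipative Impedance Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof of the theorem of Garcia, Appel\"o and
Runborg that the WaveHoltz iteration converges in $H^1\times L^2$ for the
one-dimensional Helmholtz equation with dissipative impedance boundary
conditions. The proof compares the filtered wave with its mean over one period.
It uses no extension of the domain, no eigenfunctions and no bounds on the
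filter function. It shows that the iteration is a strict contraction in an
energy norm, with a rate that is explicit in the stability constant of the
Helmholtz problem. The same proof applies on bounded Lipschitz domains in any
dimension when the frequency is not a resonance, which is always so for a
Lipschitz continuous sound speed.
\end{abstract}

\maketitle

\section{Introduction}
This paper concerns a time-domain method for the Helmholtz equation
\begin{equation}\label{eq:helm}
  \nabla\cdot(c^2(x)\nabla u)+\omega^2u=f(x),\qquad x\in\Omega,
\end{equation}
where $\Omega$ is bounded, $\omega>0$ is the frequency and $c$ is the sound
speed. The WaveHoltz iteration of Appel\"o, Garcia and Runborg \cite{AGR} solves
the wave equation with time-harmonic forcing over one period, filters the
solution in time, and takes the result as new initial data. For Dirichlet and
Neumann conditions, convergence away from resonances was proved in \cite{AGR} by
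an expansion in eigenfunctions.

In \cite[Theorem 2.8]{GAR}, Garcia, Appel\"o and Runborg proved convergence for
dissipative impedance conditions in one dimension. They embed the problem in a
Neumann problem on a longer interval, whose length is chosen with a theorem of
Kong and Zettl \cite{KZ} so as to avoid resonance. They then expand in the
eigenfunctions of that interval, apply pointwise bounds on the filter function,
and control the constant mode by a separate recursion.

Here we prove this theorem directly on $\Omega$. Let $z$ be the error in an
iterate and $\Sop z$ the error in the next one, and let $m$ be the mean over one
period of the unforced wave with data $z$. The proof consists of two estimates
in an energy norm,
\[
  \|\Sop z\|^2+\tfrac34\|m\|^2\le\|z\|^2,
  \qquad
  \|\Sop z\|\le\left(2R+\tfrac32\right)\|m\|,
\]
where $R$ is the stability constant of the Helmholtz problem. The first follows
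from Bessel's inequality and the energy identity. The second holds because the
filtered wave is obtained from $m$ by a Helmholtz solve. Eliminating $m$ gives
$\|\Sop\|<1$. The conditions in \cite{GAR} that $f$ has compact support and that
$c$ is constant near the endpoints are not needed. The dimension matters only in
showing that $\omega$ is not a resonance, so that $R$ is finite.

Two later convergence results are closely related. Rotem, Runborg and Appel\"o
\cite{RRA} treat stable, non-resonant semi-discretizations by bounding the filter
function in the left half-plane. Their argument is finite-dimensional, with
constants that depend on the eigenstructure of the discretization matrix. Runborg
and Backman \cite{RB} use the Fourier transform to prove convergence of the real
part, in weighted norms, for constant coefficients in $\mathbb R^d$. They point
out that for bounded domains with impedance conditions, only the one-dimensional
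result of \cite{GAR} was available.

We borrow two ideas from other work. Fourier expansion of the wave over one
period is used in the analysis of controllability methods by Grote et al.\
\cite{GNTT} and Chaumont-Frelet et al.\ \cite{CGLT}, where the Fourier
coefficients are related to time-harmonic problems. Adding the square of a
conserved quantity to the energy, in order to obtain a norm, is a device from
boundary stabilization; see Chentouf and Guesmia \cite{CG}.

Section 2 defines the iteration, proves convergence for impedance conditions, and
then recovers the Dirichlet and Neumann result \cite[Theorem 2.4]{GAR} from the
same two estimates. Section 3 is a summary. The appendices contain the standard
well-posedness arguments and an example showing that the boundary condition
cannot be allowed to have the opposite sign.

\section{The General Iteration}
Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain, which for
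$d=1$ means an interval $(a,b)$. Throughout, $f\in L^2(\Omega)$, and $c$ is
measurable with $0<c_{\min}\le c\le c_{\max}<\infty$ a.e.\ in $\Omega$. Its
boundary values are given and obey the same bounds. We impose on \eqref{eq:helm}
the dissipative impedance condition
\begin{equation}\label{eq:bc}
  -i\alpha\omega u+\beta c\,\vec n\cdot\nabla u=0,\quad x\in\partial\Omega,
  \qquad \gamma:=\alpha/\beta>0,
\end{equation}
with real constants $\alpha,\beta$. Then $w=\re\{ue^{-i\omega t}\}$ solves
\begin{equation}\label{eq:wave}
\begin{aligned}
  &w_{tt}=\nabla\cdot(c^2\nabla w)-\re\{fe^{-i\omega t}\},&&x\in\Omega,\\
  &\alpha w_t+\beta c\,\vec n\cdot\nabla w=0,&&x\in\partial\Omega,
\end{aligned}
\end{equation}
with initial data $v^*:=[\re u,\ \omega\im u]^T$.

Set $T=2\pi/\omega$ and write $\avg F=\frac1T\int_0^TF(t)\,dt$. For a real pair
$v$ in $X:=H^1(\Omega)\times L^2(\Omega)$, let $w$ solve \eqref{eq:wave} with
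$[w,w_t]^T=v$ at $t=0$. The WaveHoltz iteration is
\begin{equation}\label{eq:iter}
  v^{n+1}=\Pi v^n,\qquad
  \Pi v=2\avg\left(\left(\cos\omega t-\frac14\right)
  \begin{bmatrix}w\\ w_t\end{bmatrix}\right).
\end{equation}
In \cite{GAR} it is started from $v^0=0$. We allow any real $v^0\in X$.

\begin{remark}
The wave problem \eqref{eq:wave} and the operator $\Pi$ are those of \cite{GAR}.
There the condition \eqref{eq:bc} is printed with $+i\alpha\omega$; we use the
sign that agrees with \eqref{eq:wave} and the time dependence $e^{-i\omega t}$.
The assumption $\gamma>0$ is implicit in \cite{GAR}, where $\gamma c$ serves as a
positive sound speed. Appendix~\ref{app:sign} shows that the iteration can
diverge without it.
\end{remark}

\subsection{The Energy Norm and the Error Equation}
Let $(\cdot,\cdot)$ be the inner product of $L^2(\Omega)$, and define
\[
  K(u,\varphi)=\int_\Omega c^2\nabla u\cdot\nabla\bar\varphi\,dx,\qquad
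  B(u,\varphi)=\gamma\int_{\partial\Omega}c\,u\bar\varphi\,dS,\qquad
  |u|_B^2=B(u,u).
\]
For $d=1$ the boundary integral is the sum over the two endpoints. The weak form
of \eqref{eq:helm}, \eqref{eq:bc} is
\begin{equation}\label{eq:weak}
  K(u,\varphi)-i\omega B(u,\varphi)-\omega^2(u,\varphi)=-(f,\varphi),
  \qquad\varphi\in H^1(\Omega).
\end{equation}
We call $\omega$ a \emph{resonance} if \eqref{eq:weak} with $f=0$ has a nonzero
solution in $H^1(\Omega)$.

The unforced wave equation is $z'=Az$ for $z=[z_0,z_1]^T$. Here $Az=[z_1,g]^T$,
and the domain $D(A)$ consists of those $z\in H^1(\Omega)\times H^1(\Omega)$ for
which there is $g\in L^2(\Omega)$ with
\begin{equation}\label{eq:A}
  (g,\varphi)+B(z_1,\varphi)+K(z_0,\varphi)=0,\qquad\varphi\in H^1(\Omega).
\end{equation}
Since the wave energy does not see constants, we give $X$ the inner product
\[
  \langle z,y\rangle=K(z_0,y_0)+(z_1,y_1)+\ell(z)\overline{\ell(y)},
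  \qquad \ell(z)=(z_1,1)+B(z_0,1),
\]
with norm $\|\cdot\|$. Taking $\varphi=1$ in \eqref{eq:A} gives $\ell(Az)=0$.
For $z,y\in D(A)$, taking $\varphi=y_1$ then gives
$\langle Az,y\rangle=K(z_1,y_0)-K(z_0,y_1)-B(z_1,y_1)$, and hence the energy
identity
\begin{equation}\label{eq:energy}
  \langle Az,y\rangle+\langle z,Ay\rangle=-2B(z_1,y_1),\qquad z,y\in D(A).
\end{equation}

The next lemma says that the wave and Helmholtz problems are well posed. It is
standard, and we include a proof in Appendix~\ref{app:wp}.

\begin{lemma}\label{lem:wp}
\leavevmode
\begin{enumerate}
\item[(a)] The norm $\|\cdot\|$ is equivalent to that of
$H^1(\Omega)\times L^2(\Omega)$, and $A$ generates a strongly continuous
contraction semigroup $e^{tA}$ on $X$, which preserves real data.
\item[(b)] If $\omega$ is not a resonance, then \eqref{eq:weak} has a unique
solution and $A+i\omega$ has a bounded inverse on $X$.
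\item[(c)] There are no resonances $\omega>0$ if $d=1$, or if $c$ is Lipschitz
continuous.
\end{enumerate}
\end{lemma}

In case (b) we define the stability constant $R=\omega\|(A+i\omega)^{-1}\|$.

The filter in \eqref{eq:iter} maps $\cos\omega t$ to $1$ and $\sin\omega t$ to
$0$, so $\Pi v^*=v^*$. The difference of two solutions of \eqref{eq:wave} is an
unforced wave. Therefore
\begin{equation}\label{eq:error}
  v^{n+1}-v^*=\Sop(v^n-v^*),\qquad
  \Sop z=2\avg\left(\left(\cos\omega t-\tfrac14\right)e^{tA}z\right).
\end{equation}

\subsection{Convergence in the Non-Energy Conserving Case}
We now prove the two estimates.

\begin{lemma}\label{lem:main}
Let $z\in X$ be real and let $m=\avg(e^{tA}z)$. Then
\begin{equation}\label{eq:first}
  \|\Sop z\|^2+\tfrac34\|m\|^2\le\|z\|^2 .
\end{equation}
If $\omega$ is not a resonance, then also
\begin{equation}\label{eq:second}
  \|\Sop z\|\le\left(2R+\tfrac32\right)\|m\|.
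\end{equation}
\end{lemma}

\begin{proof}
By density we may assume $z\in D(A)$. Then $z(t)=e^{tA}z$ is continuous in $D(A)$
and continuously differentiable in $X$, with $z'(t)=Az(t)$. Introduce the Fourier
coefficients
\[
  p=2\avg\big(\cos(\omega t)\,z(t)\big),\qquad
  q=2\avg\big(\sin(\omega t)\,z(t)\big),
\]
and let $r=p-2m=2\avg\big((\cos\omega t-1)z(t)\big)$, so that
\[
  \Sop z=p-\tfrac12m=r+\tfrac32m .
\]
Both $\sin\omega t$ and $\cos\omega t-1$ vanish at $t=0$ and $t=T$. Integration
by parts in time thus gives
\begin{equation}\label{eq:parts}
  Aq=-\omega p,\qquad Ar=\omega q .
\end{equation}
It follows that $(A+i\omega)(r+iq)=-2i\omega m$. If $\omega$ is not a resonance,
then $\|r\|\le\|r+iq\|\le2R\|m\|$, since $r$ and $q$ are real. This proves
\eqref{eq:second}.

For \eqref{eq:first}, apply \eqref{eq:energy} to the pair $q,r$ and use
\eqref{eq:parts} to get
$\langle p,r\rangle=\|q\|^2+2\omega^{-1}B(q_1,r_1)$. Expanding the square,
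\begin{equation}\label{eq:expand}
\begin{aligned}
  \|\Sop z\|^2+\tfrac34\|m\|^2
  &=\|m\|^2+\tfrac12\|p\|^2+\tfrac12\langle p,r\rangle\\
  &=\|m\|^2+\tfrac12\|p\|^2+\tfrac12\|q\|^2+\omega^{-1}B(q_1,r_1).
\end{aligned}
\end{equation}
By \eqref{eq:energy} we have $\frac{d}{dt}\|z(t)\|^2=-2|z_1(t)|_B^2$. Hence
Bessel's inequality gives
\begin{equation}\label{eq:bessel}
  \|m\|^2+\tfrac12\|p\|^2+\tfrac12\|q\|^2\le\avg\|z(t)\|^2
  =\|z\|^2-2\avg\big((T-t)|z_1(t)|_B^2\big).
\end{equation}
It remains to show that the energy lost in \eqref{eq:bessel} covers the boundary
term in \eqref{eq:expand}. Let $h(t)=\sin\omega t+\cos\omega t-1$, so that
$\frac12(q+r)=\avg(h(t)z(t))$. We have $\avg|h|\le(\avg h^2)^{1/2}=\sqrt2$.
Moreover $|h(t)|\le\sqrt2\,\omega(T-t)$ on $[0,T]$, because $h(T)=0$ and
$|h'|\le\sqrt2\,\omega$. By the Cauchy--Schwarz inequality,
\[
  B(q_1,r_1)\le\left|\frac{q_1+r_1}{2}\right|_B^2
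  \le\avg|h|\cdot\avg\big(|h|\,|z_1(t)|_B^2\big)
  \le2\omega\avg\big((T-t)|z_1(t)|_B^2\big).
\]
Inserting this and \eqref{eq:bessel} in \eqref{eq:expand} proves
\eqref{eq:first}.
\end{proof}

The main theorem follows. Its case $d=1$ contains \cite[Theorem 2.8]{GAR}.

\begin{theorem}\label{thm:main}
Let $\Omega$, $c$ and $f$ be as above, and let $\alpha/\beta>0$. Suppose that
$d=1$, or that $c$ is Lipschitz continuous, or more generally that $\omega$ is
not a resonance. Let $u\in H^1(\Omega)$ solve \eqref{eq:helm}, \eqref{eq:bc}.
Then for every real $v^0\in X$ the iteration \eqref{eq:iter} converges in
$H^1(\Omega)\times L^2(\Omega)$ to $v^*=[\re u,\ \omega\im u]^T$, and
\begin{equation}\label{eq:rate}
  \|v^n-v^*\|\le\rho^n\|v^0-v^*\|,\qquad
  \rho=\left(1+\frac{3}{(4R+3)^2}\right)^{-1/2}<1 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:wp}, $R$ is finite in each case. For real $z$, the estimate
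\eqref{eq:second} gives $\frac34\|m\|^2\ge3(4R+3)^{-2}\|\Sop z\|^2$, so
\eqref{eq:first} yields $\|\Sop z\|\le\rho\|z\|$. Now use \eqref{eq:error} and
the equivalence of the norms.
\end{proof}

\begin{remark}\label{rem:freq}
The space $X$ is the orthogonal sum of the span of $[1,0]^T$, where $A=0$, and
the invariant subspace $\ker\ell$, where $\|\cdot\|^2$ is the wave energy.
Suppose that the energy decays uniformly, in the sense that
$\tau=\int_0^\infty\|e^{tA}|_{\ker\ell}\|\,dt$ is finite. Then
$(A+i\omega)^{-1}=-\int_0^\infty e^{i\omega t}e^{tA}\,dt$ on $\ker\ell$, so
$R\le\max(1,\omega\tau)$. Neither $\tau$ nor the norm depends on $\omega$. For
large $\omega$, \eqref{eq:rate} therefore shows that
$\mathcal O(\omega^2\log(1/\varepsilon))$ iterations reduce the error by a factor
$\varepsilon$. For example, if $d=1$, $c=1$ and $\alpha=\beta$, then all energy
has left the interval at time $b-a$, and $\tau\le b-a$.
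\end{remark}

\subsection{Convergence in the Energy Conserving Case}
The proof of Lemma~\ref{lem:main} uses only the semigroup, the identity
\eqref{eq:energy} and the bound on $(A+i\omega)^{-1}$. It therefore also gives
\cite[Theorem 2.4]{GAR}. This subsection is not needed for
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:cons}
Replace the boundary conditions in \eqref{eq:bc} and \eqref{eq:wave} by
homogeneous Dirichlet or Neumann conditions. Let $\lambda_j^2$, with
$\lambda_j\ge0$, be the eigenvalues of $-\nabla\cdot(c^2\nabla)$, and suppose
that $\delta=\min_j|\lambda_j-\omega|/\omega>0$. Then the iteration
\eqref{eq:iter} with $v^0=0$ satisfies
\[
  \|v^n-v^*\|_{H^1\times H^1}\le C\rho_\delta^n,\qquad
  \rho_\delta=\left(1+\frac{3\delta^2}{(4+3\delta)^2}\right)^{-1/2}
  =1-\frac{3}{32}\delta^2+\mathcal O(\delta^3),
\]
with $C$ independent of $n$.
\end{theorem}

\begin{proof}
Set $B=0$ and $\ell=0$. Replace $X$ by $H^1_0(\Omega)\times L^2(\Omega)$ in the
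Dirichlet case, and by the pairs of functions with zero mean in the Neumann case.
There $\|\cdot\|$ is an equivalent norm, and the generator $A$ is skew-adjoint.
Its spectrum consists of the points $\pm i\lambda_j$ with $\lambda_j>0$. Thus
\eqref{eq:energy} holds and $R\le1/\delta$, so
$\|\Sop z\|\le\rho_\delta\|z\|$ as before.

In the Neumann case there remain the constant pairs, for which the unforced wave
is $z_0+tz_1$. On these $\Sop$ is a triangular $2\times2$ matrix with diagonal
entries $-1/2$. Its powers are $\mathcal O(n2^{-n})=\mathcal O(\rho_\delta^n)$,
since $\rho_\delta\ge\sqrt3/2$. This proves the estimate in $H^1\times L^2$.

Finally, let $w$ be the unforced wave with data $z$. Integration by parts shows
that the second component of $\Sop z$ is
$\frac{3}{2T}(w(T)-w(0))+2\omega\avg(\sin(\omega t)\,w)$. Hence $\Sop$ is bounded
from $H^1\times L^2$ to $H^1\times H^1$, and one more step of \eqref{eq:error}
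gives the claim.
\end{proof}

The constant $3/32$ is not optimal. The sharp asymptotic value is
$\pi^2/6-1/4$, see \cite[Lemma 2.3]{GAR}.

\section{Summary and Future Work}
With dissipative impedance conditions and a non-resonant frequency, one step of
the WaveHoltz iteration is a strict contraction in an energy norm. This gives the
one-dimensional theorem of \cite{GAR} and its extension to higher dimensions for
Lipschitz continuous sound speeds. We have treated only the continuous iteration
without interior damping. The damped problem and the time-stepping schemes of
\cite[Sections 3 and 4]{GAR} are not considered here.

Under uniform energy decay, Remark~\ref{rem:freq} bounds the number of iterations
for a fixed tolerance by $\mathcal O(\omega^2)$. For non-trapping problems
$\mathcal O(\omega)$ is conjectured in \cite{RRA}. The experiment in
\cite[Section 6.1.1]{GAR} indicates that a single step may reduce the error by a
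fraction of only order $\omega^{-2}$, so a proof of the conjecture will probably
have to treat many steps together.

\appendix
\section{Proof of Lemma \ref{lem:wp}}\label{app:wp}
(a) The trace inequality gives $\|z\|\le C\|z\|_{H^1\times L^2}$. Conversely, let
$\kappa$ be the mean of $z_0$ over $\Omega$. The Poincar\'e inequality gives
$\|z_0-\kappa\|_{H^1}\le C\|z\|$. Since $B(1,1)>0$ and
\[
  \kappa B(1,1)=\ell(z)-(z_1,1)-B(z_0-\kappa,1),
\]
we also have $|\kappa|\le C\|z\|$. So the norms are equivalent.

For $s\in\mathbb C$ and $y\in X$, the equation $(s-A)z=y$ is by \eqref{eq:A}
equivalent to $z_1=sz_0-y_0$ together with
\begin{equation}\label{eq:res}
  K(z_0,\varphi)+sB(z_0,\varphi)+s^2(z_0,\varphi)
  =(y_1+sy_0,\varphi)+B(y_0,\varphi),\qquad\varphi\in H^1(\Omega).
\end{equation}
For $s=1$ the left side is coercive, so $I-A$ is onto by the Lax--Milgram lemma.
By \eqref{eq:energy}, $\re\langle Az,z\rangle\le0$. The Lumer--Phillips theorem
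\cite[Corollary II.3.20]{EN} states that a Hilbert space operator with these two
properties is densely defined and generates a strongly continuous contraction
semigroup. Real data stay real because $A$ commutes with complex conjugation.

(b) For $s=-i\omega$ the left side of \eqref{eq:res} is the form in
\eqref{eq:weak}. It becomes coercive on adding $(1+\omega^2)(z_0,\varphi)$, which
is a compact perturbation by Rellich's theorem. By the Fredholm alternative,
uniqueness implies that \eqref{eq:weak} and \eqref{eq:res} are uniquely solvable,
with $\|z_0\|_{H^1}\le C\|y\|$. Then also $\|z\|\le C\|y\|$.

(c) We use the usual argument, as in \cite{GS}. Let $u$ solve \eqref{eq:weak}
with $f=0$. Taking $\varphi=u$ and the imaginary part gives $B(u,u)=0$. Thus
$u\in H_0^1(\Omega)$ and $K(u,\varphi)=\omega^2(u,\varphi)$ for all
$\varphi\in H^1(\Omega)$. Extend $u$ by zero, and extend $c$ to $\mathbb R^d$
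with the same bounds. Then $u\in H^1(\mathbb R^d)$ is a weak solution of
\begin{equation}\label{eq:whole}
  \nabla\cdot(c^2\nabla u)+\omega^2u=0\quad\text{in }\mathbb R^d .
\end{equation}
If $d=1$, then $u$ and $\sigma=c^2u'$ are absolutely continuous, vanish for
$x<a$, and satisfy $u'=c^{-2}\sigma$, $\sigma'=-\omega^2u$. Gr\"onwall's
inequality gives $u=0$.

If $d\ge2$ and $c$ is Lipschitz continuous, choose a Lipschitz continuous
extension. For such $c$, the unique continuation principle
\cite[Theorem 17.2.6]{H} states that an $H^1$ solution of \eqref{eq:whole} which
vanishes on a nonempty open set vanishes everywhere. Again $u=0$. \qed

\section{The Sign of the Impedance}\label{app:sign}
We show that the iteration can diverge when $\gamma<0$. Take $\Omega=(-1,1)$,
$c=1$, $\gamma=-\tanh s$ with $s>0$, and $\psi(x)=\cosh sx$. Integration by parts
gives $K(\cdot,\psi)+sB(\cdot,\psi)+s^2(\cdot,\psi)=0$. By \eqref{eq:A}, the
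functional $L(z)=(z_1+sz_0,\psi)+B(z_0,\psi)$ then satisfies $L(Az)=sL(z)$. Hence
$L(\Sop z)=\mu L(z)$ with
\[
  \mu=2\avg\left(\left(\cos\omega t-\tfrac14\right)e^{st}\right)
  =\frac{(e^{sT}-1)(3s^2-\omega^2)}{2Ts(s^2+\omega^2)},
\]
and $\mu>1$ for large $s$. Let $f\ge0$ be nonzero with compact support. Taking
$\varphi=\psi$ in \eqref{eq:weak} gives $L(v^*)=s(f,\psi)/(s^2+\omega^2)>0$. For
$v^0=0$ we obtain $L(v^n)=(1-\mu^n)L(v^*)$, which is unbounded.

\end{document}
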